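# Non-square matrix sensing without random initialization: how many starting points are needed?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the factored formulation of non-square matrix sensing, in which a rank-$r$ matrix of size $m\times n$, $m\ge n$, is fitted by two factors with $k<n$ columns. Under the restricted isometry property (RIP), gradient descent recovers any given target from almost every start. We ask how many starts are needed so that, for *every* target, one of them succeeds. For a small enough RIP constant the answer is
$$\left\lfloor \frac{r(n-r)}{k-r+1}\right\rfloor+1,$$
exactly over $\mathbb C$ and within a factor of $6$ over $\mathbb R$. The lower bound is topological and holds for all methods that depend continuously on the data. The upper bound is attained in polynomially many iterations by plain gradient descent from an explicit, data-independent list. For RIP constants up to the sharp landscape threshold, we bound the number of generic starts that suffice.

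## 1 Introduction and Problem Formulation

Let $X^\star\in\mathbb F^{m\times n}$ be an unknown matrix of rank $r$, where $\mathbb F$ is $\mathbb R$ or $\mathbb C$. We observe $b=\mathcal A(X^\star)$ for a linear map $\mathcal A$, and we solve
$$
\underset{U\in\mathbb F^{m\times k},\ V\in\mathbb F^{n\times k}}{\text{minimize}}\quad h:=\underbrace{\|\mathcal A(UV^H)-b\|^2}_{f}+\underbrace{\tfrac14\|U^HU-V^HV\|_F^2}_{g}. \tag{1}
$$
Here $V^H$ is the conjugate transpose, and $k\ge r$ is the *width*. Park, Kyrillidis, Caramanis and Sanghavi [16] proved that, for real data, $k=r$ and a small RIP constant, every critical point of (1) is a global minimum or a strict saddle. They then appeal to [12], by which a randomly initialized run avoids strict saddles almost surely.

In that argument the target is fixed before the start is drawn, and the set of bad starts moves with the target. This leaves a question: *can the random start be replaced by a fixed list of starts, and how long must the list be?* As all local minima are global, one might expect one or two well-chosen points to do.

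*Contributions:* We show that *the number of starts, multiplied by $k-r+1$, must be of order $r(n-r)$, and that this is enough.* The lower bound holds for every sensing operator and every smooth regularizer, and it allows starts that depend continuously on $b$. It also limits how small the failure probability of a randomized method can be. The matching upper bound gives a deterministic algorithm that takes gradient steps on (1) and compares the final objective values.

**Related work.** The PSD landscape was analyzed in [3], and [7] unified the PSD and non-square analyses. The sharp RIP threshold for the absence of spurious second-order points is now known to be $1/(1+\sqrt{r/k})$ [25, 13]. The regularizer $g$ comes from [24], where the initialization uses an SVD. That gradient descent from a small start first behaves like a spectral method was shown in [22], and we use this idea. For non-square sensing, [21] proves polynomial-time recovery from a small Gaussian start, without $g$, under RIP of order $2r+1$ with constant $O(\kappa^{-3}r^{-1/2})$, where $\kappa$ is the condition number. These results on random starts concern one target at a time.

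Closest to our count is the theory of rank condensers and subspace designs. It asks for fixed matrices, one of which is injective on any given $r$-dimensional subspace. Wronskians give such families [9], and the number $r(n-r)/(k-r+1)$ appears in [5, Theorem 2.8]. Lower bounds over algebraically closed fields appear in [8, 4]. Our list is the Wronskian construction, for which we prove a quantitative version. Our lower bound must handle real scalars and nonlinear dependence on the target. It uses Schwarz's cup-product argument [18], which Smale [20] introduced into the study of algorithms. We know of no earlier bound on the number of starts for matrix sensing.

### 1.1 Assumptions and Definitions

Throughout, $1\le r\le k<n\le m$, and
$$q=k-r+1,\qquad d=r(n-r),\qquad K_0=\lfloor d/q\rfloor+1 .$$
Note that $q\le n-r$. We put $\beta=\dim_{\mathbb R}\mathbb F$ and $\langle X,Y\rangle=\operatorname{Re}\operatorname{tr}(X^HY)$. The symbol $\|\cdot\|$ is the Euclidean norm of a vector or the spectral norm of a matrix. Constants in $O(\cdot)$ are absolute.

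**Definition 1.1 (RIP).** The map $\mathcal A$ has RIP constant $\delta<1$ of order $k+r$ if
$$(1-\delta)\|X\|_F^2\le\|\mathcal A(X)\|^2\le(1+\delta)\|X\|_F^2\qquad\text{whenever }\operatorname{rank}X\le k+r .$$

The letter $\delta$ always refers to this order. Write $\mathcal G=\mathcal A^*\mathcal A$. Polarizing the definition against rank-one matrices gives the standard bound
$$\|\mathcal G(X)-X\|\le\delta\|X\|_F\qquad\text{whenever }\operatorname{rank}X\le k. \tag{2}$$

We use two classes of targets. For $R\ge\sqrt r$, let
$$\mathcal X_R=\{X^\star:\ \operatorname{rank}X^\star=r,\ \ \sigma_r(X^\star)\ge1,\ \ \|X^\star\|_F\le R\}.$$
It contains the perfectly conditioned class
$$\mathcal P=\left\{\begin{bmatrix}P\\0\end{bmatrix}:\ P\text{ is an orthogonal projector of rank }r\text{ on }\mathbb F^n\right\}.$$

### 1.2 Problem Re-formulation

As in [16], we stack the factors into $W=\begin{bmatrix}U\\V\end{bmatrix}$. Gradient descent is the iteration
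$$W_{t+1}=W_t-\eta\nabla h(W_t). \tag{3}$$
For a fixed start, $W_t$ is a continuous function of $b$. This is the only property that our lower bound uses.

**Definition 1.2.** Fix $\mathcal A$. A *run* is a continuous map $b\mapsto W(b)\in\mathbb F^{(m+n)\times k}$. A list of runs *covers* a class of targets if, for every $X^\star$ in the class, some run satisfies $\|UV^H-X^\star\|<1$.

Any fixed number of gradient or momentum steps is a run, for any $C^1$ regularizer and any start that is continuous in $b$. Covering $\mathcal P$ is a weak requirement, since the zero matrix has error exactly $1$.

## 2 Main Results

We begin with the lower bound, which needs no assumption on $\mathcal A$.

**Theorem 2.1.** *No list of $K$ runs covers $\mathcal P$ if*
$$K\le\frac dq\quad(\mathbb F=\mathbb C),\qquad\text{or}\qquad K\le\max\Big\{r,\ \frac{n-r}q,\ \frac d{6q}\Big\}\quad(\mathbb F=\mathbb R).$$

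For the upper bound, let $\widehat\Omega_j$ be the $n\times k$ integer matrix whose $(a,i)$ entry is the $i$-th derivative of $x^a$ at $x=j$, for $0\le a<n$ and $0\le i<k$. Put $\Omega_j=\widehat\Omega_j/\|\widehat\Omega_j\|_F$.

**Theorem 2.2.** *There are absolute constants $c,C_1>0$ with the following property. Put $\omega=n^{-C_1r^2d^2}$, $\alpha=(\omega/8)^{12R}$ and $\eta=c/R^2$. Run (3) from the $K_0$ starts*
$$W_0=\alpha\begin{bmatrix}0\\ \Omega_j\end{bmatrix},\qquad j=1,\dots,K_0 .$$
*For every $\mathcal A$ with $\delta\le 1/(200R)$, every $X^\star\in\mathcal X_R$ and every $\varepsilon\in(0,1)$, at least one of the runs has $h(W_t)\le\varepsilon$ for all $t\ge T$, where*
$$T=O\big(R^3r^2d^2\log n+\sqrt k\,R^4/\varepsilon\big).$$
*If $k=r$, the last term can be replaced by $R^2\log(1/\varepsilon)$.*

Since $h\ge(1-\delta)\|UV^H-X^\star\|_F^2$, the run with the smallest final objective is close to $X^\star$. The two theorems therefore determine the count.

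**Corollary 2.3.** *Let $\delta\le1/(200R)$, and let $K_{\min}$ be the least number of runs that cover $\mathcal X_R$. Over $\mathbb C$,*
$$K_{\min}=\left\lfloor\frac{r(n-r)}{k-r+1}\right\rfloor+1 .$$
*Over $\mathbb R$, $K_0/6\le K_{\min}\le K_0$, and $K_{\min}=K_0$ if $r=1$ or $k=n-1$.*

The lower bound also applies to a single randomized run.

**Corollary 2.4.** *Consider a random run such that, for every seed, the map $X^\star\mapsto UV^H$ is $\Lambda$-Lipschitz on $\mathcal P$ in the spectral norm, where $\Lambda\ge1$. Then, for an absolute constant $C_2$ and some $X^\star\in\mathcal P$,*
$$\Pr\big[\|UV^H-X^\star\|\ge\tfrac12\big]\ \ge\ (C_2\Lambda)^{-12(k-r+1)} .$$

The exponent $k-r+1$ also occurs in the failure probability that [21] obtains for Gaussian starts. Corollary 2.4 holds for every distribution of the start.

**Remark 1 (Restarts against width).** Over $\mathbb C$, width $r$ needs $r(n-r)+1$ starts, and width $2r-1$ needs $n-r+1$. Even width $n-1$ needs $r+1$. The larger dimension $m$ plays no role, because our starts put zero in the larger factor.

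**Remark 2 (Running longer does not help).** Take $K$ as in Theorem 2.1, and $K$ iterative methods whose iterates are runs and along which $h$ never increases. Consider the targets in $\mathcal P$ for which all $K$ objective values at time $t$ are at least $1-\delta$. These sets are compact and nested, and Theorem 2.1 says that they are nonempty. Hence there is a single target on which all $K$ methods keep $h\ge1-\delta$ forever.

**Remark 3 (Spectral initialization).** One SVD-based start suffices when $\delta$ is small [24]. Theorem 2.1 shows that the choice of singular vectors in it must be discontinuous. Indeed, suppose that a rule achieves error below $1$ on $\mathcal P$ by choosing among $K$ formulas, each continuous on a closed set of data. By the Tietze extension theorem it yields $K$ runs that cover $\mathcal P$. So $K$ must exceed the bound in Theorem 2.1.

## 3 Proof of Main Results

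We first record the derivatives of $h$. We then prove the lower bounds, and finally the upper bound.

### 3.1 Gradient and Hessian of $h$

Put
$$X=UV^H,\quad E=X^\star-X,\quad S=\mathcal G(E),\quad \Delta=U^HU-V^HV,\quad N=WW^H .$$
Expanding $\|U^HU+V^HV\|_F^2$ gives
$$\|N\|_F^2=\|\Delta\|_F^2+4\|X\|_F^2. \tag{4}$$
The gradients are
$$\nabla f=-2\begin{bmatrix}SV\\S^HU\end{bmatrix},\qquad \nabla g=\begin{bmatrix}U\Delta\\-V\Delta\end{bmatrix}.$$
Their inner product is $-2\langle S,U\Delta V^H\rangle+2\langle S,U\Delta V^H\rangle=0$. Also, $g$ is homogeneous of degree four. Hence
$$\|\nabla h\|_F^2=\|\nabla f\|_F^2+\|\nabla g\|_F^2,\qquad 4g=\langle\nabla g,W\rangle. \tag{5}$$
With the weight $\frac14$ in (1), the two gradients combine into
$$\nabla h=(N-M)W,\qquad M=2\begin{bmatrix}0&Y\\Y^H&0\end{bmatrix},\qquad Y=\mathcal G(X^\star)-(\mathcal G(X)-X). \tag{6}$$

For a direction $Z$ with blocks $Z_U,Z_V$, let $\Delta'$ be the derivative of $\Delta$ along $Z$. Then
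$$
\begin{aligned}
\nabla^2h[Z,Z]={}&2\|\mathcal A(Z_UV^H+UZ_V^H)\|^2-4\langle S,Z_UZ_V^H\rangle\\
&+\tfrac12\|\Delta'\|_F^2+\langle\Delta,Z_U^HZ_U-Z_V^HZ_V\rangle .
\end{aligned} \tag{7}
$$
Applying RIP separately to $Z_UV^H$, $UZ_V^H$, $Z_UZ_V^H$ and $E$, and using (4), we obtain
$$\|\nabla^2h(W)\|=O(\|X^\star\|_F+\|N\|_F). \tag{8}$$

### 3.2 Proof of Theorem 2.1

Identify $\mathcal P$ with the Grassmannian of $r$-planes in $\mathbb F^n$. Let $\gamma$ be the tautological bundle, with fiber $\operatorname{range}P$, and let $\nu$ be its orthogonal complement. We use the basic properties of Chern classes $c_i$, Stiefel–Whitney classes $w_i$ and rational Pontryagin classes $p_i$ [14]. Suppose that $K$ runs, with factors $U_j,V_j$, cover $\mathcal P$.

**From runs to an open cover.** Let $O_j$ be the open set of those $P$ for which $V_j^H$ is injective on $\operatorname{range}P$. If $P\notin O_j$, some unit vector $x\in\operatorname{range}P$ has $V_j^Hx=0$. Then $\|(X^\star-U_jV_j^H)x\|=1$, so run $j$ fails. Thus the sets $O_j$ cover $\mathcal P$.

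Over $O_j$, the map $V_j^H$ embeds $\gamma$ in the trivial bundle of rank $k$, with a complement of rank $k-r$. This complement has the same total characteristic classes as $\nu$, since both are inverse to those of $\gamma$. The following classes therefore vanish on every $O_j$:

- over $\mathbb C$, the classes $c_i(\nu)$ with $i\ge q$;
- over $\mathbb R$, the classes $w_i(\nu)$ with $i\ge q$, and $p_i(\nu)$ with $2i\ge q$.

Such a class lifts to $H^*(\mathcal P,O_j)$ for each $j$. Its $K$-th power lifts to $H^*(\mathcal P,\bigcup_jO_j)=0$, and so is zero. We reach a contradiction by finding a nonzero $K$-th power.

**The complex case.** On the Grassmannian of $r_1$-planes in $\mathbb C^{r_1+r_2}$,
$$c_i(\nu)^K\ne0\quad\text{rationally, if } 1\le i\le r_2\text{ and }iK\le r_1r_2. \tag{9}$$
To see this, recall that the Schubert classes form a basis of the cohomology, indexed by Young diagrams in a box with $r_1$ rows and $r_2$ columns. By Pieri's rule [6], multiplication by $c_i(\nu)$ replaces a diagram by the sum of all diagrams obtained by adding $i$ cells in distinct columns. No cancellation can occur. Now fill the box row by row, $i$ cells at a time. Any $i\le r_2$ consecutive cells lie in distinct columns, so $K$ steps are possible. This proves (9). The choice $(r_1,r_2,i)=(r,n-r,q)$ settles the complex case.

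**The real case.** There are three ranges of $K$.

(a) Let $K\le r$. The projections of $e_1,\dots,e_r$ onto $\nu$ form a section of $\nu^{\oplus r}$. Its only zero is $\operatorname{span}(e_1,\dots,e_r)$, and this zero is transverse. So $w_{n-r}(\nu)^r\ne0$, and therefore $w_{n-r}(\nu)^K\neq0$. Since $n-r\ge q$, this is a contradiction.

(b) Let $K\le(n-r)/q$. The planes containing $e_1,\dots,e_{r-1}$ form a copy of $\mathbb{RP}^{n-r}$. On it $w(\nu)=(1+x)^{-1}$, where $x$ generates the mod $2$ cohomology. So $w_q(\nu)^K$ restricts to $x^{qK}\ne0$.

(c) Let $K\le d/(6q)$, and suppose that neither (a) nor (b) applies. Then $n-r>6q$ and $r>6$. Put
$$r_1=\lfloor r/2\rfloor\ge\tfrac37r,\qquad r_2=\lfloor(n-r)/2\rfloor\ge\tfrac37(n-r),\qquad i=\lceil q/2\rceil .$$
Then $i\le r_2$ and $iK\le d/6\le 9d/49\le r_1r_2$. Restrict to the Grassmannian of $2r_1$-planes in $\mathbb R^{2r_1+2r_2}$, adding a fixed line if $r$ is odd. Up to a trivial summand, $\nu$ restricts to the corresponding complementary bundle.

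The rational cohomology of this Grassmannian is generated by $p_1(\gamma),\dots,p_{r_1}(\gamma)$ and $p_1(\nu),\dots,p_{r_2}(\nu)$, subject only to $p(\gamma)p(\nu)=1$; see [17] for this classical fact. With $c$ in place of $p$, this is the presentation for the complex Grassmannian in (9). Hence $p_i(\nu)^K\ne0$. ∎

### 3.3 Proof of Corollary 2.4

Let $K$ be the largest integer allowed in Theorem 2.1. In both fields, $\beta d/K\le12q$. By Szarek's entropy bound [23], $\mathcal P$ has an $\epsilon$-net in the spectral norm with at most $(C/\epsilon)^{\beta d}$ points, for an absolute $C\ge1$ and all $\epsilon\le1$. Take $\epsilon=1/(4\Lambda)$.

Draw $K$ independent seeds. By Theorem 2.1, all $K$ errors are at least $1$ at some target. The errors are $2\Lambda$-Lipschitz, so all of them are at least $\frac12$ at some point of the net. If $\zeta$ is the largest failure probability over the net, a union bound gives $1\le(4C\Lambda)^{\beta d}\zeta^K$. The claim follows with $C_2=4C$. ∎

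### 3.4 Proof of Theorem 2.2

We need the following property of the starts, which is proved in Section 3.4.1.

**Lemma 3.1.** *If $C_1$ is large enough, every $\widehat V\in\mathbb F^{n\times r}$ with orthonormal columns satisfies $\max_{j\le K_0}\sigma_r(\widehat V^H\Omega_j)\ge\omega$.*

Every start has $X_0=0$. So in (6) we have $Y_0=\mathcal G(X^\star)$, and (2) gives $\|Y_0-X^\star\|\le\delta R\le1/200$. Let $\widehat U,\widehat V$ hold the top $r$ left and right singular vectors of $Y_0$. Put
$$Q=\tfrac1{\sqrt2}\begin{bmatrix}\widehat U\\ \widehat V\end{bmatrix},\qquad \Pi=QQ^H,\qquad\Pi_\perp=I-\Pi .$$
The matrix $M_0$ commutes with $\Pi$ and has norm at most $3R$. By Weyl's inequality, its eigenvalues are at least $1.99$ on the range of $\Pi$ and at most $0.01$ on the range of $\Pi_\perp$. We follow the run $j$ that Lemma 3.1 supplies for this $\widehat V$.

**Bounding the iterates.** Initially $h\le(1+\delta)R^2+\frac14\le2R^2$. Whenever $h(W)\le2R^2$, we have $\|E\|_F\le2R$ and $\|\Delta\|_F^2\le8R^2$. Then (4), (2) and (6) give
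$$\|N\|_F\le7R,\qquad\|M-M_0\|\le2\delta\|X\|_F\le\delta\|N\|_F,\qquad\|M-N\|\le11R. \tag{10}$$
The segment from $W$ to the next iterate consists of the points $(I+s\eta(M-N))W$ with $0\le s\le1$. For small $c$ these have $\|N\|_F\le28R$, so the Hessian is $O(R)$ there by (8). By induction, (10) holds at every iterate, and
$$h(W_{t+1})\le h(W_t)-\tfrac\eta2\|\nabla h(W_t)\|_F^2. \tag{11}$$

**Comparison with a sequence of width $r$.** In continuous time, (6) makes $N$ solve a Riccati equation, and Riccati flows preserve the semidefinite order. See [11] for such flows and [2] for a related use of monotonicity. We put the discrete iteration into an order-preserving form. Define
$$B_t=\big(I+\eta(M_t-N_t)\big)(I+2\eta N_t)^{1/2},\qquad\psi(N)=N(I+2\eta N)^{-1}.$$
Then $N_{t+1}=B_t\psi(N_t)B_t^H$. The map $\psi(N)=\frac1{2\eta}\big(I-(I+2\eta N)^{-1}\big)$ preserves the order on PSD matrices.

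Write $(I+2\eta N_t)^{1/2}=I+\eta N_t-\Gamma$, where $0\preceq\Gamma\preceq\eta^2N_t^2/2$. Multiplying out and using (10), we find for $c\le1/3600$ that
$$B_t=I+\eta M_0+\eta\,\Xi_t,\qquad\|\Xi_t\|\le(\delta+18\eta R)\|N_t\|_F\le\frac{\|N_t\|_F}{100R}. \tag{12}$$

Let $D_0\in\mathbb F^{k\times r}$ hold the top $r$ right singular vectors of $\widehat V^H\Omega_j$. Define
$$Z_0=W_0D_0,\qquad Z_{t+1}=B_tZ_t(I+2\eta Z_t^HZ_t)^{-1/2}.$$
Then $Z_0Z_0^H\preceq N_0$ and $Z_{t+1}Z_{t+1}^H=B_t\psi(Z_tZ_t^H)B_t^H$. By induction $Z_tZ_t^H\preceq W_tW_t^H$. Equivalently,
$$Z_t=W_tD_t\quad\text{for some }D_t\text{ with }\|D_t\|\le1. \tag{13}$$
At the start, $\|Z_0\|\le\alpha$ and $\sigma_r(Q^HZ_0)\ge\alpha\omega/\sqrt2$.

**Alignment.** Put $\theta_t=\max\{\frac14,\frac2\omega(1+\eta)^{-t}\}$. We first check that
$$(1+\theta_t)\|\Xi_t\|\le0.1. \tag{14}$$
If $\theta_t=\frac14$, this follows from (10) and (12). Otherwise $(1+\eta)^t<8/\omega$. Each step multiplies $\|W\|_F$ by at most $1+11\eta R\le(1+\eta)^{11R}$. Hence $\|N_t\|_F\le\alpha^2(8/\omega)^{22R}\le\omega$. As $1+\theta_t\le3/\omega$, (14) again follows from (12).

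Let $x$ satisfy $\|\Pi_\perp x\|\le\theta_t\|\Pi x\|$. By (14), $\|\Xi_tx\|\le0.1\|\Pi x\|$. Since $I+\eta M_0\succeq0$ and $\theta_t\ge\frac14$, the eigenvalue bounds on $M_0$ give
$$\|\Pi B_tx\|\ge(1+1.8\eta)\|\Pi x\|,\qquad\|\Pi_\perp B_tx\|\le(1+0.5\eta)\,\theta_t\|\Pi x\|. \tag{15}$$
Now $(1+0.5\eta)/(1+1.8\eta)\le1/(1+\eta)$, and $\operatorname{range}Z_{t+1}=B_t\operatorname{range}Z_t$. By induction,
$$\|\Pi_\perp x\|\le\theta_t\|\Pi x\|\qquad\text{for all }x\in\operatorname{range}Z_t. \tag{16}$$

**Growth.** Let $a_t=\sigma_r(Q^HZ_t)^{-2}$. For $y=(I+2\eta Z_t^HZ_t)^{1/2}z$, inequalities (15) and (16) give
$$\|\Pi Z_{t+1}y\|^2\ge(1+3\eta)\|\Pi Z_tz\|^2,\qquad\|y\|^2\le\|z\|^2+2\eta(1+\theta_t^2)\|\Pi Z_tz\|^2 .$$
Dividing and maximizing over $z$, we get
$$a_{t+1}\le\frac{a_t+2\eta(1+\theta_t^2)}{1+3\eta}.$$
Both $a_0$ and $\frac23(1+\theta_t^2)$ are at most $2/(\alpha\omega)^2$, so every $a_t$ obeys this bound. After $O(\eta^{-1}\log(8/\omega))$ steps we have $\theta_t=\frac14$, and from then on $a_{t+1}-1\le(a_t-1)/(1+3\eta)$. Consequently $\theta_t=\frac14$ and $a_t\le2$ for all $t\ge T_1$, where
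$$T_1=O\big(\eta^{-1}\log(1/(\alpha\omega))\big)=O(R^3r^2d^2\log n).$$

**A gradient inequality.** Fix $t\ge T_1$ and put $D=D_t(Q^HZ_t)^{-1}$. By (13) and (16),
$$\|D\|\le\sqrt2,\qquad W_tD=Q+\Psi,\qquad\|\Psi\|\le\tfrac14. \tag{17}$$
Write $\Psi_U,\Psi_V$ for the blocks of $\Psi$, and drop the index $t$. Let $\Pi_\star$ project onto the column space of $X^\star$. Since $\sigma_r(X^\star)\ge1$,
$$\|(I-\widehat U\widehat U^H)\Pi_\star\|\le\|(I-\widehat U\widehat U^H)X^\star\|\le\sigma_{r+1}(Y_0)+\delta R\le0.01 .$$
The top block of (17) reads $\widehat U=\sqrt2\,(UD-\Psi_U)$. Substituting this into $\widehat U\widehat U^H\Pi_\star$ gives
$$\Pi_\star=UL+J,\qquad L=\sqrt2\,D\widehat U^H\Pi_\star,\qquad\|L\|\le2,\qquad\|J\|\le0.01+\tfrac{\sqrt2}4<0.37 .$$
Because $(I-\Pi_\star)X^\star=0$, it follows that
$$E=ULE+JE-(I-\Pi_\star)UV^H .$$
Take the inner product with $S$. The left side gives $f$. By Cauchy–Schwarz and RIP,
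$$\langle S,JE\rangle=\langle\mathcal A(E),\mathcal A(JE)\rangle\le0.37\sqrt{\tfrac{1+\delta}{1-\delta}}\,f\le f/2 .$$
The other two terms involve $U^HS$ and $SV$, whose Frobenius norms are at most $\frac12\|\nabla f\|_F$. Therefore
$$f\le\|\nabla f\|_F\big(2\|E\|_F+\|(I-\Pi_\star)U\|_F\big). \tag{18}$$

**Final inequality.** We have $\|E\|_F\le2R$ and $\|W\|_F^2\le\sqrt k\,\|N\|_F\le7\sqrt kR$. Together with (5) and (18), this yields $h\le8k^{1/4}R\,\|\nabla h\|_F$. By (11), $1/h$ then increases by at least $\eta/(128\sqrt kR^2)$ at each step. So
$$h(W_{T_1+t})\le\frac{128\sqrt k\,R^2}{\eta t},$$
which is the first claim.

If $k=r$, then $D$ is square. The bottom block of (17) gives $\sigma_r(V)\ge(1/\sqrt2-1/4)/\sqrt2>0.3$. Since $(I-\Pi_\star)UV^H=-(I-\Pi_\star)E$, we get $\|(I-\Pi_\star)U\|_F\le4\|E\|_F$. Then (18) and RIP give $f\le49\|\nabla f\|_F^2$. Also $\|\nabla g\|_F^2\ge\|V\Delta\|_F^2\ge0.36\,g$. Hence $h\le49\|\nabla h\|_F^2$, and by (11) each step multiplies $h$ by at most $1-\eta/98$. This gives the second claim. ∎

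#### 3.4.1 Proof of Lemma 3.1

Read a vector $v\in\mathbb F^n$ as the polynomial $\varphi(x)=\sum_av_ax^a$. Then $\widehat\Omega_j^Hv=(\varphi(j),\dots,\varphi^{(k-1)}(j))$. Let $\varphi_1,\dots,\varphi_r$ correspond to the columns of $\widehat V$, and let
$$\mathrm{Wr}(x)=\det\big(\varphi_l^{(i)}(x)\big)_{0\le i<r,\ 1\le l\le r}$$
be their Wronskian. For an $r$-subset $I\subset\{0,\dots,n-1\}$, let $\pi_I$ be the corresponding minor of $\widehat V$. Put $\operatorname{wt}I=\sum_{a\in I}a-\binom r2$, which lies in $[0,d]$. By the Cauchy–Binet formula,
$$\mathrm{Wr}(x)=\sum_I\pi_I\,\tau_I\,x^{\operatorname{wt}I},\qquad \tau_I=\prod_{a<a'\text{ in }I}(a'-a)\in[1,n^{r^2}],\qquad\sum_I|\pi_I|^2=1 .$$

**One coefficient is large.** Put $\mu=2rn^{r^2+r}$, and choose $I$ to maximize $\mu^{(\operatorname{wt}I)^2}|\pi_I|$. Then $|\pi_I|\ge\mu^{-d^2}n^{-r}$. Let $J\ne I$ have the same weight, and fix $a\in I\setminus J$. The Plücker relation states that
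$$\pi_I\pi_J=\sum_{a'\in J\setminus I}\pm\,\pi_{I-a+a'}\,\pi_{J-a'+a}.$$
The two sets in each term have weights $\operatorname{wt}I\pm e$, where $e=a'-a\ne0$. By the choice of $I$, the term has modulus at most $\mu^{-2e^2}|\pi_I|^2$. Hence $|\pi_J|\le r\mu^{-2}|\pi_I|$. There are at most $n^r$ such sets $J$. So the coefficient of $x^{\operatorname{wt}I}$ has modulus at least $|\pi_I|/2\ge n^{-O(r^2d^2)}$.

**Failure of all starts makes all coefficients small.** Let $\epsilon=\max_j\sigma_r(\widehat V^H\Omega_j)$. Note that $qK_0\le2d\le n^2$, so the entries of $\widehat\Omega_j$ are at most $n^{O(n)}$.

Fix $j$. A unitary change of basis multiplies $\mathrm{Wr}$ by a scalar of modulus one. We may therefore assume that $|\varphi_1^{(i)}(j)|\le\epsilon\,n^{O(n)}$ for all $i<k$. For $s<q$, the derivative $\mathrm{Wr}^{(s)}$ is a sum of at most $r^s$ determinants, whose entries are derivatives of order at most $r-1+s\le k-1$. Thus
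$$|\mathrm{Wr}^{(s)}(j)|\le\epsilon\,n^{O(rn)}\qquad(0\le s<q,\ \ 1\le j\le K_0).$$
By Hermite interpolation, these $qK_0$ values determine a polynomial of degree below $qK_0$. This applies to $\mathrm{Wr}$, since $\deg\mathrm{Wr}\le d<qK_0$. The interpolation matrix is an invertible integer matrix of size at most $2d$, with entries at most $n^{O(d)}$. By Cramer's rule its inverse has entries at most $n^{O(d^2)}$. Since $rn\le2d^2$, every coefficient of $\mathrm{Wr}$ has modulus at most $\epsilon\,n^{O(d^2)}$.

Comparing the two bounds gives $\epsilon\ge n^{-O(r^2d^2)}$. ∎

## 4 What About Larger RIP Constants?

Theorem 2.2 needs $\delta$ of order $1/R$, whereas the landscape is benign for much larger $\delta$. We now show that a fixed list exists throughout the benign range. Fix an integer $\ell$ with $r\le\ell\le k$, and assume
$$\delta<\frac1{1+\sqrt{r/\ell}}. \tag{19}$$
For $\ell=r$ this reads $\delta<\frac12$. For $\ell=k$ it is the sharp threshold of [25, 13].

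**Theorem 4.1.** *Fix $\mathcal A$ satisfying (19), and radii $R,\rho>0$. Let $\eta>0$ be sufficiently small, and let*
$$K>\frac{r(m+n-r)}{k-\ell+1}.$$
*Then almost every $K$-tuple of starts in the ball $\|W\|_F<\rho$ has the following property. For every rank-$r$ target with $\|X^\star\|_F<R$, gradient descent from at least one of the starts converges to a global minimum of (1).*

The strict saddle property provides one direction of negative curvature. We need to count these directions.

**Lemma 4.2.** *Under (19), let $W$ be a critical point of $h$ with $UV^H\ne X^\star$. Then $\nabla^2h(W)$, as a real quadratic form, has at least $\beta(k-\ell+1)$ negative eigenvalues.*

*Proof.* By (5) we have $\Delta=0$, $SV=0$ and $S^HU=0$. In particular, the eigenvalues of $U^HU=V^HV$ are $\sigma_1(X),\dots,\sigma_k(X)$. We claim that
$$\|S\|>(1+\delta)\,\sigma_\ell(X). \tag{20}$$

Let $\mathcal L$ be the space of matrices whose columns lie in the sum of the column spaces of $X$ and $X^\star$, and whose rows lie in the sum of their row spaces. All these matrices have rank at most $k+r$. So the compression $\mathcal G_{\mathcal L}$ of $\mathcal G$ to $\mathcal L$ has spectrum in $[1-\delta,1+\delta]$.

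Let $S'=\mathcal G_{\mathcal L}(E)\ne0$, which is the projection of $S$ onto $\mathcal L$. Its column and row spaces are orthogonal to those of $X$. Hence $\operatorname{rank}S'\le r$. Also $\|S'\|\le\|S\|$. With $\tau=1/(1-\delta^2)$, the spectrum of $\mathcal G_{\mathcal L}^{-1}$ lies within $\delta\tau$ of $\tau$. Therefore
$$\|X+\tau S'-X^\star\|_F=\|\tau S'-\mathcal G_{\mathcal L}^{-1}(S')\|_F\le\delta\tau\|S'\|_F .$$

Suppose that (20) fails. The nonzero singular values of $X+\tau S'$ are those of $X$ together with those of $\tau S'$. After multiplication by $1+\delta$, they dominate the list consisting of $\ell$ copies of $\|S\|$ followed by $\sigma_1(S'),\dots,\sigma_r(S')$. Since $X^\star$ has rank $r$, the Eckart–Young theorem gives
$$\|X+\tau S'-X^\star\|_F^2\ge\frac{(\ell-r)\|S\|^2+\|S'\|_F^2}{(1+\delta)^2}\ge\frac\ell r\cdot\frac{\|S'\|_F^2}{(1+\delta)^2}.$$
The last two displays imply $\delta/(1-\delta)\ge\sqrt{\ell/r}$, contrary to (19). This proves (20).

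We now use directions of the kind tested in [10]. Let $u,v$ be top left and right singular vectors of $S$, so that $U^Hu=0$ and $V^Hv=0$. Let $z\neq0$ lie in the span of the eigenvectors of $U^HU$ for its $k-\ell+1$ smallest eigenvalues. Take $Z_U=uz^H$ and $Z_V=vz^H$. Then $\Delta'=0$, and (7) gives
$$\nabla^2h[Z,Z]\le2(1+\delta)\big(\|Uz\|^2+\|Vz\|^2\big)-4\|S\|\|z\|^2\le4\big((1+\delta)\sigma_\ell(X)-\|S\|\big)\|z\|^2<0 .$$
These directions span a real subspace of dimension $\beta(k-\ell+1)$. ∎

We also use the center-stable manifold theorem [19, Theorem III.7]. It says that a fixed point of a smooth local diffeomorphism has a neighborhood $\mathcal U$, and lies on a $C^1$ submanifold $\mathcal S$, with two properties. First, $\mathcal S$ is tangent at the fixed point to the sum of the generalized eigenspaces for eigenvalues of modulus at most $1$. Second, every point whose forward orbit stays in $\mathcal U$ belongs to $\mathcal S$. Our argument follows [12, 15], with the target treated as an additional variable.

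*Proof of Theorem 4.1.* Let $\mathcal M$ be the manifold of rank-$r$ targets with $\|X^\star\|_F<R$. Its real dimension is $\beta r(m+n-r)$. Choose $h_0$ larger than all values of $h$ for such targets and $\|W\|_F<\rho$. Put
$$\mathcal O=\{(X^\star,W):X^\star\in\mathcal M,\ h<h_0\},\qquad\Phi(X^\star,W)=(X^\star,\,W-\eta\nabla h(W)).$$
The set $\mathcal O$ is open, and it is bounded by RIP and (4). For small $\eta$, inequality (11) holds on $\mathcal O$ and $\eta\|\nabla^2h\|<1$ there. Thus $\Phi$ is a local diffeomorphism from $\mathcal O$ into itself. A bounded gradient sequence of a real-analytic function that satisfies (11) converges [1], so every trajectory converges to a critical point.

Consider a fixed point of $\Phi$ with $UV^H\ne X^\star$. The differential of $\Phi$ there is block triangular, with diagonal blocks $I$ and $I-\eta\nabla^2h$. Its expanding subspace consists of $W$-directions only, and by Lemma 4.2 it has dimension at least $\beta(k-\ell+1)$. The center-stable manifold $\mathcal S$ has at least this codimension. Its tangent space is complementary to the expanding subspace, so it projects onto the tangent space of $\mathcal M$. After shrinking $\mathcal U$ and $\mathcal S$, the projection $\mathcal S\to\mathcal M$ is a submersion.

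Countably many of the neighborhoods $\mathcal U$ cover all such fixed points. Hence every pair $(X^\star,W_0)$ with a non-optimal limit lies in one of countably many sets $\Phi^{-t}(\mathcal S)$. Since $\Phi$ is a local diffeomorphism that preserves $X^\star$, each of these is again a $C^1$ submanifold of codimension at least $\beta(k-\ell+1)$ that submerses to $\mathcal M$.

Choose any $K$ of these submanifolds, with repetitions allowed. Consider the tuples $(X^\star,W^1,\dots,W^K)$ such that $(X^\star,W^j)$ lies in the $j$-th one. By the submersion property they form a $C^1$ manifold, of dimension at most
$$\beta r(m+n-r)+K\beta\big(k(m+n)-(k-\ell+1)\big)<K\beta k(m+n).$$
Its image in the space of $K$-tuples of starts therefore has measure zero. Every tuple that fails on some target lies in one of these countably many images. ∎

Suppose that $\delta<\frac12$, $r\le n/2$, $m=O(n)$ and $R>\sqrt r$. Then Theorem 4.1 and Remark 2 show that the number of starts needed is again of order $rn/(k-r+1)$.

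Three points remain open. Theorem 4.1 gives no rate of convergence. For constant $\delta$ and $m\gg n$, we do not know whether its dependence on $m$ can be removed. Over $\mathbb R$, we have determined the exact count only for $r=1$ and for $k=n-1$.
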